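# A SHORT PROOF OF THE LIKELIHOOD RATIO INEQUALITY FOR NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that $X_1,\ldots,X_n$ are independent with $X_i|\theta_i\sim N(\theta_i,1)$, and that a null hypothesis places their average marginal density in a given family of normal mixtures. When the null mixing distributions have a bounded $p$-th weak moment, $0<p\le\infty$, Jiang and Zhang (2016) obtained a large deviation inequality for the generalized likelihood ratio test (GLRT) against all normal location mixtures. We give a short, self-contained proof of their inequality, with explicit constants, for $\log n\ge\max(1,2/p)$. The main observation is that a density lies below its periodic summation, which has unit mass per period. Rounding the Fourier coefficients of this periodic function gives a finite family of majorants on the whole line. This step replaces the moment matching entropy bound on which the original proof rests.

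*Key words and phrases:* Generalized likelihood ratio test, generalized maximum likelihood estimator, large deviation inequality, normal mixture, wrapped normal density.

## 1. Introduction

In this paper we give a short proof of the main theorem of Jiang and Zhang (2016). The theorem concerns independent normal observations with unit variance and unknown means, which may be random or deterministic. The generalized likelihood ratio test (GLRT) compares the best fit from a null family of mixtures with the best fit from all normal location mixtures. The latter is the generalized maximum likelihood estimator (GMLE) of Robbins (1950) and Kiefer and Wolfowitz (1956). Under the null hypothesis, the theorem bounds the log-likelihood ratio with high probability by a multiple of $n\varepsilon_n^2$, where $\varepsilon_n$ is determined by a weak moment of the null mixing distributions.

The difficulty is that the fitted mixing distribution is unrestricted. Jiang and Zhang (2016) handled it with two lemmas of Zhang (2009), an entropy bound and a moment bound for large observations. The entropy bound develops the method of Ghosal and van der Vaart (2001). One cuts an interval into short pieces, replaces the mixing distribution by a discrete one with matching local moments, estimates a Taylor remainder, and then discretizes the atoms and their weights. Saha and Guntuboyina (2020) extended this method to higher dimensions, and Ma, Wu, and Yang (2025) sharpened the approximation step.

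Other later work treats narrower settings or different questions. Jiang and Zhang (2019) obtained the smaller order $\log n$ for the standard normal null, with a restriction on the support of the fitted mixing distribution. Polyanskiy and Wu (2020) bounded the number of atoms of the GMLE by complex analysis. Their bound is quadratic in the range of the data, which suits light tails. Chen and Wu (2026) and Wang and Li (2026) improved the Hellinger risk bounds through local bracketing, for compactly supported and sub-Gaussian mixing distributions, respectively. Han, Martínez León, and Qian (2026) proved local Hellinger bounds without tail conditions, with a factor $(\log n)^5$. To our knowledge, the original argument has remained the simplest proof of the inequality in its full generality.

Our proof starts from the fact that a likelihood ratio needs to be bounded only from above. For any density $f$ and any $M>0$,

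$$
f(x)\le\sum_{l\in\mathbb Z}f(x+2lM),\qquad x\in\mathbb R, \tag{1.1}
$$

and the right-hand side has unit mass over a period. For a normal mixture, its Fourier coefficients decay at a Gaussian rate, wherever the mixing distribution puts its mass. It is therefore enough to round the leading coefficients and raise the constant term slightly.

Several ingredients are borrowed. The Fourier series of the wrapped normal density is classical (e.g., Mardia and Jupp (2000)). Truncating and rounding Fourier coefficients is the method of Kolmogorov and Tikhomirov (1959) for periodic analytic functions. Ma, Wu, and Yang (2025) used trigonometric moments and wrapped distributions to prove lower bounds for approximation by finite mixtures. The passage from finitely many majorants to a likelihood ratio bound is standard (e.g., Wong and Shen (1995)). Giving large observations a quadratic weight and taking a moment of order $1/\log n$ is an idea of Zhang (2009). Our contribution is the use of (1.1), which makes any approximation of the mixing distribution unnecessary.

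Section 2 sets up the model and the GMLE. Section 3 states the results and compares the two proofs. Section 4 concludes, and Section 5 contains the proofs.

## 2. The Generalized MLE

We keep the setting and notation of Jiang and Zhang (2016), in which the observations are independent but need not be identically distributed (inid).

### 2.1. The inid model

Suppose that $X_1,\ldots,X_n$ are independent and

$$
X_i|\theta_i\sim N(\theta_i,1),\qquad i=1,\ldots,n. \tag{2.1}
$$

Both deterministic and i.i.d. means are allowed. With $\varphi$ the standard normal density, each distribution $G$ on $\mathbb R$ defines a positive density

$$
f_G(x)=\int\varphi(x-u)\,dG(u).
$$

If $G_n$ is the average of the laws of $\theta_1,\ldots,\theta_n$, then $f_n=f_{G_n}$ is the average of the densities of $X_1,\ldots,X_n$. By independence and the arithmetic-geometric mean inequality, every measurable $h\ge0$ satisfies

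$$
E\prod_{i=1}^n h(X_i)=\prod_{i=1}^n Eh(X_i)\le\Big(\int hf_n\Big)^n. \tag{2.2}
$$

The joint law of the observations enters the proof only through (2.2).

### 2.2. The GMLE

Write $\mathscr F$ for the family of all the densities $f_G$. The GMLE $\hat f_n$ maximizes $\prod_{i=1}^nf(X_i)$ over $\mathscr F$, and $\hat f_{0,n}$ denotes a maximizer over a nonempty subfamily $\mathscr F_0$. We work with suprema, so that the existence of maximizers plays no role.

## 3. Generalized Likelihood Ratio Test

The null hypothesis is

$$
H_0\colon f_n\in\mathscr F_0, \tag{3.1}
$$

or equivalently $G_n\in\mathscr G_0\equiv\{G\colon f_G\in\mathscr F_0\}$. The GLRT rejects for large values of

$$
\Lambda_n=\sup_{f\in\mathscr F}\sum_{i=1}^n\log f(X_i)-\sup_{f\in\mathscr F_0}\sum_{i=1}^n\log f(X_i). \tag{3.2}
$$

This equals $\sum_{i=1}^n\log\{\hat f_n(X_i)/\hat f_{0,n}(X_i)\}$ whenever the maximizers exist.

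### 3.1. Main results

For $0<p<\infty$, the $p$-th weak moment of the null family is

$$
\mu_p(\mathscr G_0)=\sup_{G\in\mathscr G_0}\Big\{\sup_{x>0}x^p\int_{|u|>x}dG(u)\Big\}^{1/p}, \tag{3.3}
$$

and the rate of Jiang and Zhang (2016) is

$$
\varepsilon_n=\max\Big\{\sqrt{2\log n},\ \Big\{n^{1/p}\sqrt{\log n}\,\mu_p(\mathscr G_0)\Big\}^{p/(2+2p)}\Big\}\sqrt{\frac{\log n}{n}}. \tag{3.4}
$$

For $p=\infty$, we read $1/p=0$ and $p/(2+2p)=1/2$, and $\mu_\infty(\mathscr G_0)$ is the least $b$ such that every $G\in\mathscr G_0$ is supported in $[-b,b]$.

**Theorem 1.** *Assume model* (2.1) *and the null hypothesis* (3.1). *Let $0<p\le\infty$, $\mu_p(\mathscr G_0)<\infty$, and $\log n\ge\max(1,2/p)$. Then*

$$
E_{H_0}\exp\Big(\frac{\Lambda_n}{3\log n}\Big)\le\exp\Big(\frac{14n\varepsilon_n^2}{\log n}\Big). \tag{3.5}
$$

*Consequently, for all $k\ge28$,*

$$
P_{H_0}\big\{\Lambda_n\ge3kn\varepsilon_n^2\big\}\le\exp\Big(-\frac{kn\varepsilon_n^2}{2\log n}\Big)\le n^{-k}. \tag{3.6}
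$$

*As $n\to\infty$,*

$$
\varepsilon_n\asymp
\begin{cases}
n^{-p/(2+2p)}(\log n)^{(2+3p)/(4+4p)} & \text{if } p<\infty \text{ is fixed and } \mu_p(\mathscr G_0)\asymp1,\\
n^{-1/2}\log n & \text{if } p=\infty \text{ and } \mu_\infty(\mathscr G_0)=O(1).
\end{cases}
$$

*In the first case, $\mu_p(\mathscr G_0)=O(1)$ suffices for the upper bound on $\varepsilon_n$.*

Inequality (3.6) is Theorem 1 of Jiang and Zhang (2016), with the value $k_*=28$ for their universal constant. They state it for large $n$. Their proof also requires $\log n\ge\max(1,2/p)$, since it applies their Lemma 2 with $\lambda=1/\log n\le\min(1,p/2)$. If $\mu_p(\mathscr G_0)=\infty$, then $\varepsilon_n=\infty$ and there is nothing to prove.

Markov's inequality turns (3.5) into an explicit, though conservative, critical value.

**Corollary 1.** *Let $n$, $p$, and $\mathscr G_0$ be as in Theorem 1, and let $0<\alpha<1$. In model* (2.1), *the test that rejects $H_0$ when*

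$$
\Lambda_n>42n\varepsilon_n^2+3(\log n)\log(1/\alpha)
$$

*has level at most $\alpha$. For $\mathscr F_0=\{\varphi\}$ this holds for all $n\ge3$, with $n\varepsilon_n^2=2(\log n)^2$.*

Theorem 1 follows from two lemmas, both proved in Section 5. Given integers $n\ge3$ and $m\ge1$, set

$$
M=\frac{2m}{\sqrt{\log n}},\qquad w(x)=1+n\Big\lfloor\frac{|x|}{M}\Big\rfloor. \tag{3.7}
$$

The first lemma supplies periodic majorants for $\mathscr F$. They become integrable after division by $w^2$, and the second lemma bounds the cost of this division.

**Lemma 1.** *Let $n\ge3$, $m\ge1$, and $M$ be as in* (3.7). *There is a set $\mathscr T$ of at most $n^{2m}$ positive trigonometric polynomials of period $2M$, each with integral $1+6m/n$ over $[-M,M]$, such that every $f\in\mathscr F$ satisfies $f\le g$ on $\mathbb R$ for some $g\in\mathscr T$.*

**Lemma 2.** *Let $n$, $p$, and $\mathscr G_0$ be as in Theorem 1, and let $w$ be as in* (3.7) *with $m\ge n\varepsilon_n^2/\log n$. Then*

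$$
\int w^{1/\log n}f_G\le1+\frac{9m}{n}\qquad\text{for every }G\in\mathscr G_0.
$$

### 3.2. Comparison with the original proof

Both proofs reduce $\mathscr F$ to a finite family and put a weight on large observations. The main saving is in the reduction. Lemma 1 takes the place of the entropy bound of Zhang (2009), and its proof consists of truncating and rounding one explicit series. It needs no partition of the parameter space, moment matching, Taylor expansion, or grid of atoms. Mixing mass far from the origin needs no separate treatment either, because the coefficients are integrals of sines and cosines.

The remaining steps also become shorter. A net in the supremum norm on $[-M,M]$ says nothing outside that interval, so the original proof splits the likelihood according to the size of the observations. It then bounds Hellinger affinities. Our majorants hold on all of $\mathbb R$ and have a known mass per period, so two applications of (2.2) suffice. Lemma 2 is a version of the tail lemma of Zhang (2009), for a single observation.

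## 4. Conclusion

Under a weak moment condition on the null family, the large deviation inequality for the GLRT follows from the Fourier series of the wrapped normal density and elementary moment inequalities. The argument covers composite null hypotheses, inid observations, and every order $0<p\le\infty$, with no restriction on the fitted mixing distribution.

The simplification relies on the one-sided nature of the problem. Periodic summation does not distinguish a density from its translate by $2M$. Thus Lemma 1 is not a two-sided entropy bound, and we do not claim that it recovers the Hellinger convergence rate of the GMLE.

## 5. Proofs

Throughout this section $L=\log n\ge1$.

**Proof of Lemma 1.** Put $\omega_j=\pi j/M$ and $c_j=e^{-\omega_j^2/2}$. The function $\sum_l\varphi(y+2lM)$ is smooth, even, and $2M$-periodic. Its integral against $\cos(\omega_jy)$ over a period is $\int_{\mathbb R}\varphi(y)\cos(\omega_jy)\,dy=c_j$. Expanding it in its Fourier series gives

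$$
2M\varphi(y)\le2M\sum_{l\in\mathbb Z}\varphi(y+2lM)=1+2\sum_{j\ge1}c_j\cos(\omega_jy).
$$

Set $y=x-u$ and integrate with respect to an arbitrary distribution $G$. For all $x\in\mathbb R$,

$$
2Mf_G(x)\le1+2\sum_{j\ge1}c_j\big\{a_j\cos(\omega_jx)+b_j\sin(\omega_jx)\big\}, \tag{5.1}
$$

where $a_j=\int\cos(\omega_ju)\,dG(u)$ and $b_j=\int\sin(\omega_ju)\,dG(u)$ lie in $[-1,1]$.

The expression in braces equals $\int\cos(\omega_j(x-u))\,dG(u)\le1$. For $j>m$ we have $c_j=n^{-(\pi^2/8)(j/m)^2}\le n^{-j/m}$. Hence the terms with $j>m$ contribute to (5.1) at most

$$
2\int_m^\infty n^{-t/m}\,dt=\frac{2m}{nL}\le\frac{2m}{n}.
$$

Next divide $[-1,1]$ into $n$ equal intervals, and for $j\le m$ round $a_j$ and $b_j$ to the nearest midpoints $a_j'$ and $b_j'$. Each of these $2m$ numbers moves by at most $1/n$, so the right-hand side of (5.1) changes by at most $4m/n$. Therefore

$$
0<f_G(x)\le g(x)\equiv\frac1{2M}\Big[1+\frac{6m}{n}+2\sum_{j=1}^mc_j\big\{a_j'\cos(\omega_jx)+b_j'\sin(\omega_jx)\big\}\Big].
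$$

Let $\mathscr T$ be the set of functions $g$ that arise as $G$ varies. There are at most $n^{2m}$ of them, and each has integral $1+6m/n$ over $[-M,M]$. $\square$

**Proof of Lemma 2.** Write $\mu=\mu_p(\mathscr G_0)$. By (3.4), the condition on $m$ says that

$$
m\ge2L\qquad\text{and}\qquad m\ge\big(n^{1/p}\sqrt L\,\mu\big)^{p/(1+p)}.
$$

The first inequality gives $M^2/8\ge2L$. The second gives $n(2\mu/M)^p\le m$ if $p<\infty$, and $\mu\le M/2$ if $p=\infty$.

Let $X=\theta+Z$ with independent $\theta\sim G$ and $Z\sim N(0,1)$, so that $X$ has density $f_G$. By (3.3) and $P\{|Z|\ge z\}\le2e^{-z^2/2}$, for all $t\ge1$,

$$
\begin{aligned}
nP\{|X|\ge tM\}&\le nP\{|\theta|>tM/2\}+nP\{|Z|\ge tM/2\}\\
&\le mt^{-p}+2n^{1-2t^2}\le(m+1)t^{-2/L},
\end{aligned} \tag{5.2}
$$

where the term $mt^{-p}$ is absent if $p=\infty$. The last step uses $2n^{1-2t^2}\le2e^{-t^2}\le t^{-2}$ and $2/L\le\min(p,2)$.

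Let $V=\lfloor|X|/M\rfloor^{1/L}$. If $V>v>0$, then $|X|\ge M\max(1,v^L)$. Thus (5.2) and $m\ge2$ yield

$$
nEV=\int_0^\infty nP\{V>v\}\,dv\le(m+1)\int_0^\infty\min(1,v^{-2})\,dv=2(m+1)\le3m.
$$

Since $s\mapsto s^{1/L}$ is subadditive and $n^{1/L}=e$, we have $w(X)^{1/L}\le1+eV$. Taking expectations and using $3e<9$ proves the lemma. $\square$

**Proof of Theorem 1.** Let $D=n\varepsilon_n^2/L$ and $m=\lceil D\rceil$. By (3.4), $D\ge2L\ge2$, so $m\le3D/2$. Take $M$ and $w$ from (3.7), and $\mathscr T$ from Lemma 1.

For each integer $l\ge0$, the weight $w$ equals $1+nl$ on the set $\{lM\le|x|<(l+1)M\}$. Shifting the negative half of this set by $2(l+1)M$ turns the set into the full period $[lM,(l+2)M]$, up to finitely many points. Also $\sum_{l\ge1}(1+nl)^{-2}\le\int_0^\infty(1+nt)^{-2}dt=1/n$. Hence every $g\in\mathscr T$ satisfies

$$
\int\frac{g}{w^2}=\Big(1+\frac{6m}{n}\Big)\sum_{l\ge0}\frac1{(1+nl)^2}\le\Big(1+\frac{6m}{n}\Big)\Big(1+\frac1n\Big)\le e^{7m/n}. \tag{5.3}
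$$

Under $H_0$ we have $f_n\in\mathscr F_0$, so Lemma 1 gives

$$
e^{\Lambda_n}\le\sum_{g\in\mathscr T}\prod_{i=1}^n\frac{g(X_i)}{f_n(X_i)}=SW^2,
$$

where

$$
S=\sum_{g\in\mathscr T}\prod_{i=1}^n\frac{g(X_i)}{w^2(X_i)f_n(X_i)},\qquad W=\prod_{i=1}^nw(X_i).
$$

We apply (2.2) twice, first with (5.3) and then with Lemma 2 for $G=G_n$:

$$
ES\le n^{2m}e^{7m}\le e^{9mL},\qquad EW^{1/L}\le\Big(1+\frac{9m}{n}\Big)^n\le e^{9m}.
$$

By Jensen's inequality, $ES^{1/L}\le e^{9m}$ as well. Hölder's inequality now gives

$$
Ee^{\Lambda_n/(3L)}\le\big(ES^{1/L}\big)^{1/3}\big(EW^{1/L}\big)^{2/3}\le e^{9m}\le e^{14D},
$$

which is (3.5). For $k\ge28$, Markov's inequality and $D\ge2L$ yield

$$
P\{\Lambda_n\ge3kDL\}\le e^{(14-k)D}\le e^{-kD/2}\le n^{-k},
$$

which is (3.6).

The orders of $\varepsilon_n$ are read from (3.4). For large $n$, the maximum there is attained by its second entry when $p<\infty$ is fixed and $\mu_p(\mathscr G_0)\asymp1$, and by its first entry when $p=\infty$ and $\mu_\infty(\mathscr G_0)=O(1)$. The final assertion holds because $\varepsilon_n$ is nondecreasing in $\mu_p(\mathscr G_0)$. $\square$
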